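# A SHARP ORACLE INEQUALITY IN WARPED BASES REGRESSION WITH UNKNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function $f$ when the cumulative distribution function $G$ of the random design is unknown. We use the trigonometric basis, warped by the empirical distribution function of the sample itself, and select the dimension by penalization or by a Goldenshluger–Lepski rule. We prove a nonasymptotic oracle inequality for every continuous $G$, every square-integrable $f$, every noise with finite variance, and dimensions up to the sample size $n$. This removes the regularity, periodicity, higher-moment and dimension conditions of Chagny (2013), as well as the auxiliary sample. The variance term involves the noise variance instead of the second moment of the response, and the penalized estimator has leading constant arbitrarily close to one when the largest dimension is $o(n)$. The cost of not knowing $G$ is an explicit remainder, and a minimax lower bound shows that its order cannot be improved.

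**Keywords:** Adaptive estimator. Model selection. Ranks. Sharp oracle inequality. Warped bases.

**AMS Subject Classification:** 62G05, 62G08.

## 1. Introduction

**1.1. Statistical framework.** We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n,\quad n\ge3. \tag{1}$$
The $X_i$ are i.i.d. real variables with a continuous cumulative distribution function (c.d.f.) $G$. The $\varepsilon_i$ are i.i.d., centered, independent of the design, and have variance $\sigma^2\in[0,\infty)$. We set $\|v\|_G^2=\int v^2dG$ and assume $\|f\|_G<\infty$.

Let $G^{-1}$ be the quantile function and $h=f\circ G^{-1}$. Then $U_i=G(X_i)$ is uniform, and $f(X_i)=h(U_i)$ almost surely. With $\|\cdot\|$ the norm of $L^2([0,1])$, we have $\|t\circ G\|_G=\|t\|$ and $\mathbb E[Y_1^2]=\|h\|^2+\sigma^2$.

**1.2. Motivation.** Warped bases were introduced by Kerkyacharian and Picard [10]: one expands $h$ in an ordinary basis, and composes the result with $G$ or with an estimate of $G$. Chagny [5] combined them with model selection, by penalization and by the method of Goldenshluger and Lepski [9] (GL in the sequel). For unknown $G$, her Theorem 2 (in the numbering of the October 2011 preprint) gives
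$$\mathbb E\|\tilde f-f\|_G^2\le\min_m\Big\{k\|h-h_m\|^2+k'\,\mathbb E[Y_1^2]\frac{D_m}n\Big\}+\frac{C\ln n}n. \tag{2}$$
Here $h_m$ is the projection of $h$ on the trigonometric model of dimension $D_m$, the constants $k,k'$ are numerical, and $C$ depends on $\|h'\|$. The theorem requires:

- continuous derivatives for $f$ and for the design density, and equal values of $f$ at the two ends of the support;
- $D_m=O(n^{1/3}/\ln n)$ and $n\ge\exp(\|h'\|^2)$;
- a noise moment of order larger than $14/3$;
- a second, independent design sample of size $n$, used to estimate $G$.

The first two conditions come from Taylor expansions combined with bounds on the uniform distance between $G$ and the empirical c.d.f.

Later work has carried the warping device to kernels [6], to multivariate designs [7], and to circular responses with known $G$ [19]. The recent result of Kist *et al.* [11, Corollary 7] on warped wavelets with unknown $G$ still uses an auxiliary sample, a smooth design and a regularity larger than one, and it loses a logarithmic factor. To our knowledge, (2) has remained the reference oracle inequality for warped bases with unknown $G$.

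Leading constants close to one are classical in fixed design (Li [15], Kneip [12]), and Baraud [1] treats least-squares model selection in random design. These results concern known models. They do not apply here, since the models $\{t\circ G\}$ against which we compete are themselves unknown.

**1.3. Estimation strategy.** We keep the projection formula of [5], with two changes: the empirical c.d.f. is computed from the sample (1) itself, and the penalties estimate $\sigma^2$. The method is then a Fourier regression on the ranks. Smoothing on ranks goes back to Yang [23] and Stute [21], and it is known from their kernel estimators that the asymptotic variance then involves only the noise variance. See also Cai and Brown [4] for wavelets with a uniform design.

Our contribution is the analysis, which never uses the uniform distance between the two c.d.f.'s. We place the $U_i$ on a circle. Rotation invariance then separates the Fourier frequencies of $h$, and each of them is only slightly spread by passing to ranks. Two weighted inequalities, valid for all dimensions simultaneously, convert the loss at the design points into the integrated loss.

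**1.4. Organization of the paper.** Section 2 describes the models and recalls what is obtained when $G$ is known. Section 3 contains the estimators, the oracle inequality, its consequences and the lower bound. All proofs are in Section 4.

## 2. Case of known design c.d.f.

**2.1. The models.** Let $\varphi_1=1$, $\varphi_{2j}(u)=\sqrt2\cos(2\pi ju)$ and $\varphi_{2j+1}(u)=\sqrt2\sin(2\pi ju)$. For $m\ge0$, set $D_m=2m+1$ and $S_m=\mathrm{Span}\{\varphi_1,\dots,\varphi_{D_m}\}$. We use the models $m\in\{0,\dots,N\}$, where $N$ is any nonnegative integer with $D_N\le n$.

The projection $h_m$ of $h$ on $S_m$ is a trigonometric polynomial. Its derivative $h_m'$ exists whatever $h$ is. Parseval's identity and dominated convergence give
$$\|h_m'\|\le\pi D_m\|h\|,\qquad \|h_m'\|=o(D_m)\quad(m\to\infty). \tag{3}$$

**2.2. Risk on one model.** When $G$ is known, the estimator of [5] has coefficients $n^{-1}\sum_iY_i\varphi_j(G(X_i))$. Since $\sum_{j\le D_m}\varphi_j^2=D_m$, its risk on $S_m$ equals
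$$\|h-h_m\|^2+\frac{\mathbb E[Y_1^2]D_m-\|h_m\|^2}{n}. \tag{4}$$
We aim at the smaller quantity $\|h-h_m\|^2+\sigma^2D_m/n$. It is the risk of the projection estimator in the Gaussian white noise model with signal $h$ and noise level $\sigma/\sqrt n$.

## 3. Case of unknown design c.d.f.

**3.1. The estimators.** Let $\hat G_n$ be the empirical c.d.f. of $X_1,\dots,X_n$, and set
$$\hat h_m=\sum_{j=1}^{D_m}\hat a_j\varphi_j,\qquad \hat a_j=\frac1n\sum_{i=1}^nY_i\varphi_j(\hat G_n(X_i)).$$
Let $Y_{[1]},\dots,Y_{[n]}$ be the responses sorted by increasing $X_i$, and $Y_{[n+1]}=Y_{[1]}$. We use a circular version of the variance estimator of Rice [20],
$$\hat\sigma^2=\frac1{2n}\sum_{i=1}^n(Y_{[i+1]}-Y_{[i]})^2.$$
Fix $a\in[0,2]$ and define
$$\mathrm{pen}(m)=2\hat\sigma^2\frac{D_m}n,\quad V(m)=a\hat\sigma^2\frac{D_m}n,\quad A(m)=\max_{m'\le N}\big(\|\hat h_{m'}-\hat h_{m\wedge m'}\|^2-V(m')\big)_+ .$$
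Taking the smallest minimizer in case of ties, we select
$$\hat m^{(1)}=\arg\min_{m\le N}\{-\|\hat h_m\|^2+\mathrm{pen}(m)\},\qquad \hat m^{(2)}=\arg\min_{m\le N}\{A(m)+\mathrm{pen}(m)\}.$$
The estimators are $\tilde f_l=\hat h_{\hat m^{(l)}}\circ\hat G_n$, $l=1,2$.

The first rule is Mallows' $C_p$ [17]. The second is a GL rule with two separate constants, as proposed by Lacour and Massart [13]. The values $a=1$ and $a=2$ give the two forms $A+2V$ and $A+V$ used in [5].

**3.2. Main results.**

*3.2.1. Oracle inequality.* Set $\kappa_1=1$ and $\kappa_2=1+a$.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that, in the framework of Section 1.1 and for $l=1,2$,*
$$
\begin{aligned}
\mathbb E\|\tilde f_l-f\|_G^2\le\min_{0\le m\le N/2}\bigg\{&\Big(1+\delta+C\frac{D_N}n\Big)\Big(\|h-h_m\|^2+\kappa_l\sigma^2\frac{D_m}n\Big)\\
&+C\Big(\frac{\sigma\|h_m'\|}n+\frac{\|h_m'\|^2}{nD_N}\Big)\bigg\}+C\frac{\sigma^2\Lambda_n}n,
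\end{aligned}\tag{5}
$$
*with $\Lambda_n=\ln n$. If moreover $\mathbb E|\varepsilon_1|^p\le\tau\sigma^p$ for some $p>2$ and $\tau<\infty$, then (5) holds with $\Lambda_n=1$ and $C$ depending only on $\delta,p,\tau$.*

The largest collection of models gives (2) without any of the conditions listed in Section 1.2.

**Corollary 1.** *Let $N=\lfloor(n-1)/2\rfloor$. There are numerical constants $C,C'$ such that, for $l=1,2$,*
$$
\begin{aligned}
\mathbb E\|\tilde f_l-f\|_G^2&\le C\min_{m\le N}\Big\{\|h-h_m\|^2+\sigma^2\frac{D_m}n+\frac{\sigma\|h_m'\|}n+\frac{\|h_m'\|^2}{n^2}\Big\}+C\frac{\sigma^2\ln n}n\\
&\le C'\min_{m\le N}\Big\{\|h-h_m\|^2+\mathbb E[Y_1^2]\frac{D_m}n\Big\}+C\frac{\sigma^2\ln n}n .
\end{aligned}
$$
*Under the additional moment condition of Theorem 1, the factor $\ln n$ can be removed, and the constants then depend only on $p,\tau$.*

A smaller collection gives the leading constant one for the penalized estimator.

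**Corollary 2.** *Fix a noise law with $\sigma>0$ and a moment of order $p>2$. Fix $h\in L^2([0,1])$ which is not a trigonometric polynomial. If $N\to\infty$ and $N/n\to0$, then, with $f=h\circ G$,*
$$\limsup_{n\to\infty}\ \sup_G\ \frac{\mathbb E\|\tilde f_l-f\|_G^2}{\min_{m\le N/2}\{\|h-h_m\|^2+\sigma^2D_m/n\}}\le\kappa_l .$$

Three comments are in order.

- The function $f$ may be unbounded and nowhere continuous, and $G$ need not have a density.
- Compared with (4), the factor $\mathbb E[Y_1^2]$ is replaced by $\sigma^2$. Warping by $\hat G_n$ is therefore useful even when $G$ is known.
- The results concern the trigonometric basis and the estimators of Section 3.1. We make no claim about the two-sample estimators of [5], nor about the optimality of $\kappa_2$, which tends to one as $a\to0$.

*3.2.2. Rate of convergence for the risk.* For $\alpha,L>0$, let
$$\mathcal A_\alpha(L)=\{h:\ \|h-h_m\|^2\le L^2D_m^{-2\alpha}\text{ for all }m\ge0\}.$$
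Up to the value of the radius, this class contains the periodic Sobolev ball of order $\alpha$. For $\alpha=1/2$ it contains the balls of functions of bounded variation, periodic or not.

**Corollary 3.** *Let $\sigma>0$ and $D_N\sim n/\ln n$. For all $\alpha,L>0$,*
$$\limsup_{n\to\infty}\ n^{\frac{2\alpha}{2\alpha+1}}\sup\mathbb E\|\tilde f_l-f\|_G^2\le(2\alpha+1)\Big(\frac{\kappa_l\sigma^2}{2\alpha}\Big)^{\frac{2\alpha}{2\alpha+1}}L^{\frac2{2\alpha+1}},$$
*where the supremum is over $h\in\mathcal A_\alpha(L)$, continuous $G$, and centered noise laws of variance $\sigma^2$.*

The usual minimax rate is thus reached adaptively for every $\alpha>0$. For unknown $G$, the results of [5] require $\alpha\ge1$, and those of [10] require $\alpha\ge1/2$ and lose a logarithm.

*3.2.3. Lower bound.* When $D_N$ is proportional to $n$, the cost of warping in (5) is $\sigma\|h_m'\|/n+\|h_m'\|^2/n^2$. No estimator avoids it, even if $h$ is known and the auxiliary sample of [5] is available. Let $\mathcal G$ be the set of c.d.f.'s on $[0,1]$ with a $C^\infty$ density taking values in $[1/2,3/2]$.

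**Theorem 2.** *Let the noise be $\mathcal N(0,\sigma^2)$, and let $h=L\varphi_{2m+1}$ with $L\ge\sigma\ge0$ and $1\le m\le n$. There is a numerical constant $c>0$ such that*
$$\inf_{\hat f}\ \sup_{G\in\mathcal G}\ \mathbb E\|\hat f-h\circ G\|_G^2\ge c\Big(\frac{\sigma\|h'\|}n+\frac{\|h'\|^2}{n^2}\Big).$$
*The estimators $\hat f$ may depend on $h$, on $\sigma$, on the sample (1) with $f=h\circ G$, and on $n$ further independent design points.*

Together with Corollary 1, this determines a minimax risk. For Gaussian noise, $L\ge\sigma$ and $3\le D_m\le n$, the minimax risk over $\{h\in S_m,\ \|h\|\le L\}$ and all continuous $G$ is, up to numerical factors,
$$\sigma L\frac{D_m}n+L^2\frac{D_m^2}{n^2}.$$
Both estimators of Corollary 1 attain it without knowing $m$, $L$ or $\sigma$.

## 4. Proofs of the main results

In Sections 4.1 to 4.3 we fix $\eta\in(0,1/20]$. The letter $c$ denotes numerical constants. The letter $C$ denotes constants depending only on $\eta$, and also on $p,\tau$ in the case $\Lambda_n=1$.

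### 4.1. Notations, and properties of the ranks

Functions on $[0,1)$ are extended with period one, and $e_j(u)=\exp(2\pi\mathrm iju)$. Enumerate $\{U_1,\dots,U_n\}+\mathbb Z$ in increasing order as $(T_i)_{i\in\mathbb Z}$, with $T_0=U_1$. Then $T_{i+n}=T_i+1$. All vectors are indexed by $\mathbb Z/n\mathbb Z$. Define
$$w_i=n(T_{i+1}-T_i),\qquad t^\circ=(t(T_i))_i\quad\text{for a function }t,\qquad z=h^\circ .$$
We relabel the responses and errors in the same order, and write $y=z+\varepsilon$.

The differences $U_i-U_1$ modulo one, $i\ge2$, are i.i.d. uniform and independent of $U_1$. Hence $T_0$, $w$ and $\varepsilon$ are independent, $T_0$ is uniform, $w/n$ is uniform on the simplex, and $\varepsilon$ still has i.i.d. coordinates.

For a vector $x$ and a nonnegative vector $\rho$, set
$$\|x\|_n^2=\frac1n\sum_i|x_i|^2,\qquad\|x\|_\rho^2=\frac1n\sum_i\rho_i|x_i|^2,\qquad(\nabla x)_i=x_{i+1}-x_i .$$
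The scalar product of $\|\cdot\|_n$ is $\langle\cdot,\cdot\rangle_n$. Let $Jx$ be the periodic function equal to $x_i$ on $[T_i,T_{i+1})$. For $j\le N$, let $P_j$ be the orthogonal projection on the span of the vectors $(e_l(i/n))_i$, $|l|\le j$. It is a real circulant matrix of rank $D_j$, and it commutes with $\nabla$.

When $G(x)\in[T_i,T_{i+1})$ modulo one, we have $\hat G_n(x)=\hat G_n(X_1)+i/n$ modulo one. This holds at the design points and for $G$-almost every $x$. Moreover $\varphi_1,\dots,\varphi_{D_N}$ are orthonormal on the grid of mesh $1/n$, and $S_j$ is translation invariant. Therefore
$$\|\hat h_j\|=\|P_jy\|_n,\qquad\|\hat h_j\circ\hat G_n-f\|_G=\|JP_jy-h\|,\qquad\hat\sigma^2=\tfrac12\|\nabla y\|_n^2. \tag{6}$$

We can represent $w_i$ as $nE_i/\sum_jE_j$, with i.i.d. standard exponential $E_j$. The sum $\sum_jE_j$ is independent of $w$, so $w_i=\mathbb E[E_i\mid w]$. Jensen's inequality then gives, for even $q$ and $0\le d\le n$,
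$$\mathbb E\Big(\sum_{i=1}^d(w_i-1)\Big)^q\le\mathbb E\Big(\sum_{i=1}^d(E_i-1)\Big)^q\le c_qd^{q/2},\qquad c_2=1. \tag{7}$$
In particular, each moment of $w_0$ is bounded uniformly in $n$.

We call *stationary weight* a nonnegative vector $\rho$ which is a function of $w$ commuting with cyclic shifts. The law of $(\rho_i,w_i)$ then does not depend on $i$. Given $w$, each $T_i$ is uniform modulo one. Also $\|t(\cdot+u)-t\|\le|u|\,\|t'\|$ for a trigonometric polynomial $t$. Hence, for such $t$ and for $r\in L^2([0,1])$,
$$\mathbb E\|r^\circ\|_\rho^2=\mathbb E[\rho_0]\,\|r\|^2,\qquad\mathbb E\|\nabla t^\circ\|_\rho^2\le\mathbb E[\rho_0w_0^2]\frac{\|t'\|^2}{n^2}. \tag{8}$$

### 4.2. A key result

The following proposition passes from the loss at the design points to the integrated loss, for an arbitrary estimator.

**Proposition 3.** *There is a stationary weight $\omega\ge1$, with $\mathbb E\omega_0^4\le C$, having the following property. Let $t$ be a trigonometric polynomial and $r=h-t$. For every real random vector $x$ with $\mathbb E\|x\|_n^2<\infty$,*
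$$\mathbb E\|Jx-h\|^2\le(1+c\eta)\mathbb E\|x-z\|_n^2+\Big(c\eta+\frac Cn\Big)\|r\|^2+C\,\mathbb E\|\nabla(x-t^\circ)\|_\omega^2+C\frac{\|t'\|^2}{n^2}.$$

**Proof of Proposition 3.** Set $b=x-t^\circ$ and $\xi_i=r(T_i)-n\int_{T_i}^{T_{i+1}}r$. Expanding the squares gives
$$\|Jb-r\|^2=\|x-z\|_n^2+\big(\|b\|_w^2-\|b\|_n^2\big)+2\langle b,\xi\rangle_n+\big(\|r\|^2-\|r^\circ\|_n^2\big). \tag{9}$$
The last term has mean zero.

*Upper bound for the second term.* We use the waiting times of Lindley's queue [16],
$$W_i=\max_{0\le d<n}\sum_{j=0}^{d-1}(w_{i-j}-1-\eta),\qquad\omega_i=1+W_i^2 .$$
Since $(u-\eta d)_+^8\le u^{20}/(\eta d)^{12}$, Inequality (7) yields $\mathbb EW_0^8\le C\sum_{d\ge1}d^{-2}$. Thus $\mathbb E\omega_0^4\le C$.

The sum with $d=n$ equals $-n\eta<0$, so $W_i\ge W_{i-1}+w_i-1-\eta$. Summing by parts,
$$\|b\|_w^2-(1+\eta)\|b\|_n^2\le\frac1n\sum_iW_i(b_i^2-b_{i+1}^2)\le2\|b\|_n\|\nabla b\|_\omega .$$
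The second term of (9) is therefore at most $2\eta\|b\|_n^2+\eta^{-1}\|\nabla b\|_\omega^2$.

*Upper bound for the third term.* Let $1\le K\le n$, $\ell=T_K-T_0$ and $\mu=\ell^{-1}\int_{T_0}^{T_K}r$. Then
$$\sum_{d=0}^{K-1}\xi_d=r(T_0)+\sum_{d=1}^{K-1}(r(T_d)-\mu)+(K-1-n\ell)\mu .$$
Given $(T_0,T_K)$, the intermediate points are the order statistics of $K-1$ independent uniform variables on $[T_0,T_K]$. Moreover $\mathbb E[\ell^{-1}\int_{T_0}^{T_K}r^2\mid\ell]=\|r\|^2$, and $\mathbb E(K-1-n\ell)^2\le K+1$ by (7). The three terms thus have second moments at most $\|r\|^2$, $(K-1)\|r\|^2$ and $(K+1)\|r\|^2$.

By stationarity, the moving average $\bar\xi_i=K^{-1}\sum_{d=0}^{K-1}\xi_{i+d}$ satisfies $\mathbb E\|\bar\xi\|_n^2\le9\|r\|^2/K$. The case $K=1$ gives $\mathbb E\|\xi\|_n^2\le9\|r\|^2$.

Set $\bar b_i=K^{-1}\sum_{d=0}^{K-1}b_{i-d}$, so that $\|b-\bar b\|_n\le K\|\nabla b\|_n$. Then
$$2\langle b,\xi\rangle_n=2\langle b,\bar\xi\rangle_n+2\langle b-\bar b,\xi\rangle_n\le\eta\|b\|_n^2+\frac{\|\bar\xi\|_n^2}\eta+\eta\|\xi\|_n^2+\frac{K^2}\eta\|\nabla b\|_n^2 .$$

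*Conclusion.* Choose $K=\min(n,\lceil\eta^{-2}\rceil)$, and use $\mathbb E\|b\|_n^2\le2\mathbb E\|x-z\|_n^2+2\|r\|^2$. Identity (9) gives
$$\mathbb E\|Jb-r\|^2\le(1+6\eta)\mathbb E\|x-z\|_n^2+\Big(24\eta+\frac9{\eta n}\Big)\|r\|^2+C\,\mathbb E\|\nabla b\|_\omega^2 .$$
Finally $Jx-h=(Jb-r)+(Jt^\circ-t)$, and conditioning on $w$ gives
$$\mathbb E\|Jt^\circ-t\|^2\le\sum_i\mathbb E\int_0^{w_i/n}u^2\|t'\|^2du\le c\frac{\|t'\|^2}{n^2}.$$
We conclude with $(u+v)^2\le(1+\eta)u^2+(1+\eta^{-1})v^2$. $\square$

### 4.3. Proof of Theorem 1

*4.3.1. Preliminary lemmas.* Set $\nu=D_N/n\le1$. Let $\bar\varepsilon$ be the mean of the errors and $s^2=(n-1)^{-1}\sum_i(\varepsilon_i-\bar\varepsilon)^2$. For $j\le N$, define
$$B_j=\|(I-P_j)z\|_n^2,\qquad Q_j=\|P_j\varepsilon\|_n^2,\qquad v_j=s^2D_j/n .$$
Let $\mathcal F$ be the $\sigma$-field generated by the design and the unordered values of the errors. Given $\mathcal F$, the vector $\varepsilon$ is a uniform permutation of these values. With $\mathbf 1=(1,\dots,1)$, it follows that
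$$\mathbb E[\varepsilon\mid\mathcal F]=\bar\varepsilon\mathbf 1,\qquad\mathrm{Cov}(\varepsilon\mid\mathcal F)=s^2(I-P_0). \tag{10}$$

The three lemmas below are proved in Section 4.3.3. The first measures how much passing to ranks spreads the frequencies.

**Lemma 4.** *Let $m\le k\le N$, $t\in S_m$, and let $\zeta\ge0$ be a function of $w$. Then*
$$\mathbb E\big[\zeta\,\|(I-P_k)t^\circ\|_n^2\big]\le c\,(\mathbb E\zeta^2)^{1/2}\frac{\|t'\|^2}{n(k-m+1)} .$$

The second controls all the projections at once in the weighted norm of Proposition 3.

**Lemma 5.** *There is a stationary weight $\rho\ge\omega$, with $\mathbb E\rho_0^2\le C$, such that for all vectors $x$ and all $j\le N$,*
$$\|P_jx\|_\omega\le\|x\|_\rho,\qquad\|\nabla P_jx\|_\omega\le\nu\|x\|_\rho .$$

The third controls the noise.

**Lemma 6.** *Define*
$$Z_1=\max_{j\le N}\big(Q_j-(1+\eta)v_j\big)_+,\qquad Z_2=\max_{j\le N}\big(2|\langle(I-P_j)z,\varepsilon\rangle_n|-\eta B_j-\eta v_j\big)_+,$$
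*and $Z_3=\big((1-\eta)s^2-\frac12\|\nabla\varepsilon\|_n^2\big)_+$. Then $Z=Z_1+Z_2+Z_3$ satisfies $\mathbb EZ\le C\sigma^2\Lambda_n/n$.*

*4.3.2. Main part of the proof.* Write $\hat m=\hat m^{(l)}$ and $\kappa=\kappa_l\in[1,3]$. Fix $m\le N/2$, and set $t=h_m$, $r=h-t$,
$$\mathcal O=\|r\|^2+\kappa\sigma^2\frac{D_m}n,\qquad\mathcal E=\frac{\sigma\|t'\|}n+\frac{\|t'\|^2}{nD_N}+\frac{\sigma^2\Lambda_n}n .$$
We compare $\hat m$ with the enlarged index $k=\min(N,\,m+\lfloor\|t'\|/\sigma\rfloor)$, where $k=N$ if $\sigma=0$. Since $N-m+1\ge D_N/4$,
$$\sigma^2\frac{D_k}n\le\sigma^2\frac{D_m}n+2\mathcal E,\qquad\frac{\|t'\|^2}{n(k-m+1)}\le4\mathcal E,\qquad\frac{\|t'\|^2}{n^2}\le\mathcal E. \tag{11}$$
Let $\bar\rho=n^{-1}\sum_i\rho_i\ge1$. Then $\bar\rho\mathbf 1$ is a stationary weight and $\mathbb E\bar\rho^2\le C$. Writing $z=t^\circ+r^\circ$, we deduce from (8), (11) and Lemma 4 that
$$\mathbb EB_k\le(1+\eta)\|r\|^2+C\mathcal E,\qquad\mathbb E\big[\bar\rho\,(B_k+\|\nabla z\|_n^2+v_k)\big]\le C(\mathcal O+\mathcal E). \tag{12}$$

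**Step 1: an inequality common to both rules.** We claim that
$$-\|P_{\hat m}y\|_n^2+2\hat\sigma^2\frac{D_{\hat m}}n\le-\|P_ky\|_n^2+(1+\kappa)\hat\sigma^2\frac{D_k}n. \tag{13}$$
For $l=1$ this follows from the definition and (6).

For $l=2$ we use the link between pairwise comparisons and penalization (compare [2, 14]). Let $A^*=\max_{j\le N}\{\|\hat h_j\|^2-V(j)\}$. Pythagoras' identity gives $A(j)=(A^*-\|\hat h_j\|^2)_+$. As $A^*-\|\hat h_j\|^2\ge-V(j)$, we get
$$A^*-\|\hat h_j\|^2\le A(j)\le A^*-\|\hat h_j\|^2+V(j).$$
Inserting these bounds in $A(\hat m)+\mathrm{pen}(\hat m)\le A(k)+\mathrm{pen}(k)$ proves (13).

We also have $\|\nabla y\|_n^2\ge(1-\eta)\|\nabla\varepsilon\|_n^2-\eta^{-1}\|\nabla z\|_n^2$. Hence, for all $j\le N$,
$$\hat\sigma^2\frac{D_j}n\ge(1-2\eta)v_j-Z_3-\frac\nu{2\eta}\|\nabla z\|_n^2. \tag{14}$$

**Step 2: the loss at the design points.** Set
$$\Gamma_j=\|y\|_n^2-\|\varepsilon\|_n^2-\|P_jy\|_n^2=B_j+2\langle(I-P_j)z,\varepsilon\rangle_n-Q_j .$$
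By the definitions of $Z_1$ and $Z_2$, we have $\Gamma_j\ge(1-\eta)B_j-(1+2\eta)v_j-Z_1-Z_2$. With (13) and (14), this gives
$$(1-6\eta)(B_{\hat m}+v_{\hat m})\le\Gamma_k+(1+\kappa)\hat\sigma^2\frac{D_k}n+2Z+\frac\nu\eta\|\nabla z\|_n^2 .$$
Now $\mathbb E\Gamma_k=\mathbb EB_k-\sigma^2D_k/n$ and $\mathbb E\hat\sigma^2=\sigma^2+\frac12\mathbb E\|\nabla z\|_n^2$. Moreover
$$\|P_{\hat m}y-z\|_n^2=B_{\hat m}+Q_{\hat m}\le(1+\eta)(B_{\hat m}+v_{\hat m})+Z_1.$$
Using (11), (12) and Lemma 6, we obtain
$$\mathbb E\|P_{\hat m}y-z\|_n^2\le(1+c\eta+C\nu)\mathcal O+C\mathcal E. \tag{15}$$

**Step 3: localization of $\hat m$.** For a suitable $C$, we claim that
$$v_{\hat m}\le\max(H_1,H_2),\qquad H_1=C(B_k+\|\nabla z\|_n^2+v_k),\quad H_2=C(Z_1+Z_3).$$
This is clear if $D_{\hat m}\le16D_k$. Otherwise $(1+\kappa)D_k\le D_{\hat m}/4$, and (13) implies
$$\frac74\hat\sigma^2\frac{D_{\hat m}}n\le\|(P_{\hat m}-P_k)y\|_n^2\le5B_k+\frac54Q_{\hat m}.$$
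The claim follows from (14) and the definition of $Z_1$, because $\frac74(1-2\eta)-\frac54(1+\eta)\ge\frac14$.

For $i=1,2$, let $N_i$ be the largest $j\in\{1,\dots,N\}$ with $v_j\le H_i$, or $0$ if there is none. Then $\hat m\le\max(N_1,N_2)$. The index $N_1$ is $\mathcal F$-measurable, while $N_2$ is a function of $\varepsilon$ alone.

**Step 4: the increments.** We decompose
$$\nabla(P_{\hat m}y-t^\circ)=\nabla P_{\hat m}r^\circ-(I-P_{\hat m})\nabla t^\circ+\nabla P_{\hat m}\varepsilon .$$
Lemma 5, (8) and (11) give
$$\mathbb E\|\nabla P_{\hat m}r^\circ\|_\omega^2\le C\nu^2\|r\|^2,\qquad\mathbb E\|(I-P_{\hat m})\nabla t^\circ\|_\omega^2\le4\mathbb E\|\nabla t^\circ\|_\rho^2\le C\mathcal E .$$
If $\hat m\le N_i$, then $\nabla P_{\hat m}\varepsilon=P_{\hat m}\nabla P_{N_i}\varepsilon$. By Lemma 5 again,
$$\|\nabla P_{\hat m}\varepsilon\|_\omega^2\le\|\nabla P_{N_1}\varepsilon\|_\rho^2+\|\nabla P_{N_2}\varepsilon\|_\rho^2 .$$
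The matrix $\nabla P_j$ is circulant, annihilates $\mathbf 1$, has operator norm at most $\pi\nu$, and vanishes for $j=0$. By (10), each coordinate of $\nabla P_{N_1}\varepsilon$ has, given $\mathcal F$, a second moment at most $\pi^2\nu^2v_{N_1}\mathbb 1_{N_1\ge1}\le\pi^2\nu^2H_1$. Thus, by (12),
$$\mathbb E\|\nabla P_{N_1}\varepsilon\|_\rho^2\le\pi^2\nu^2\,\mathbb E[\bar\rho H_1]\le C\nu^2(\mathcal O+\mathcal E).$$
The vector $\nabla P_{N_2}\varepsilon$ is independent of $\rho$. Hence, by Lemma 6,
$$\mathbb E\|\nabla P_{N_2}\varepsilon\|_\rho^2\le C\,\mathbb E[Q_{N_2}\mathbb 1_{N_2\ge1}]\le C\,\mathbb E[2H_2+Z_1]\le C\mathcal E .$$
Altogether,
$$\mathbb E\|\nabla(P_{\hat m}y-t^\circ)\|_\omega^2\le C(\nu\mathcal O+\mathcal E). \tag{16}$$

**Step 5: conclusion.** Apply Proposition 3 to $x=P_{\hat m}y$. By (6), (11), (15), (16) and $1/n\le\nu$,
$$\mathbb E\|\tilde f_l-f\|_G^2\le(1+c\eta+C\nu)\mathcal O+C\mathcal E .$$
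Choosing $\eta=\min(1/20,\delta/c)$ and minimizing over $m$ proves (5). $\square$

*4.3.3. Proof of Lemmas 4 to 6.*

• ***Proof of Lemma 4.*** Write $t=\sum_{|j|\le m}\theta_je_j$ and $x^{(j)}=(e_j(T_i-T_0))_i$. The vectors $x^{(j)}$ are functions of $w$, and $t^\circ=\sum_j\theta_je_j(T_0)x^{(j)}$. Integrating over $T_0$ removes the cross terms:
$$\mathbb E\big[\|(I-P_k)t^\circ\|_n^2\mid w\big]=\sum_{|j|\le m}|\theta_j|^2\,\|(I-P_k)x^{(j)}\|_n^2. \tag{17}$$
Fix $j$ and expand $x^{(j)}_i=\sum_{l=0}^{n-1}\beta_le_l(i/n)$. Set $\Delta_d=n^{-1}\sum_i(T_{i+d}-T_i-d/n)^2$. By Parseval's identity,
$$\sum_l|\beta_l|^2\,|e_{l-j}(d/n)-1|^2=\frac1n\sum_i\big|x^{(j)}_{i+d}-e_j(d/n)x^{(j)}_i\big|^2\le4\pi^2j^2\Delta_d .$$
Let $q=k-m+1$ and $K=\lceil n/q\rceil$. The frequencies kept by $I-P_k$ are those with $k<l<n-k$. They satisfy $q\le l-j\le n-q$, so
$$\Big|\sum_{d=0}^{K-1}e_{l-j}(d/n)\Big|\le\frac1{\sin(\pi(l-j)/n)}\le\frac n{2q}\le\frac K2 .$$
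For these $l$, the average of $|e_{l-j}(d/n)-1|^2$ over $0\le d<K$ is therefore at least one. Hence
$$\|(I-P_k)x^{(j)}\|_n^2\le\frac{4\pi^2j^2}K\sum_{d=0}^{K-1}\Delta_d .$$
By (7), $(\mathbb E\Delta_d^2)^{1/2}\le cd/n^2\le c/(nq)$ for $d<K$. We conclude with (17), the Cauchy–Schwarz inequality and $\sum_j4\pi^2j^2|\theta_j|^2=\|t'\|^2$. $\square$

• ***Proof of Lemma 5.*** Inequalities with an enlarged weight on the right are classical for singular integrals (Córdoba and Fefferman [8]). We derive the version we need from M. Riesz's theorem: the conjugate function operator is bounded on $L^4$ of the circle [24, Chapter VII].

Let $F=\sum_{|l|<n}(1-|l|/n)e_l$ be the Fejér kernel. It is even and nonnegative, with $\int_0^1F=1$ and $n^{-1}\sum_iF(u-i/n)=1$. For a vector $x$, set $x^\sharp(u)=n^{-1}\sum_ix_iF(u-i/n)$.

Let $\Omega=\omega^\sharp\ge1$. Let $\Omega_+$ consist of its terms of positive frequency and half of its constant term, so that $\Omega=2\,\mathrm{Re}\,\Omega_+$. Define the stationary weight $\rho'_i=(F*|\Omega_+|^2)(i/n)$. By Jensen's inequality and Riesz's theorem,
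$$\frac1n\sum_i(\rho_i')^2\le\int_0^1|\Omega_+|^4\le c\int_0^1\Omega^4\le\frac cn\sum_i\omega_i^4 .$$
Hence $\mathbb E(\rho_0')^2\le C$.

For $j\in\mathbb Z$, let $\Psi_j$ be the part of $x^\sharp$ with frequencies at least $j$. The product $\Omega_+\Psi_j$ also has frequencies at least $j$, so it is orthogonal to $x^\sharp-\Psi_j$. Therefore
$$\int\Omega|\Psi_j|^2=2\,\mathrm{Re}\int\Omega_+\Psi_j\overline{x^\sharp}\le2\|\Psi_j\|\,\|\Omega_+x^\sharp\| .$$
Since $\Omega\ge1$ and $|x^\sharp|^2\le(|x|^2)^\sharp$, this gives
$$\int\Omega|\Psi_j|^2\le4\|\Omega_+x^\sharp\|^2\le4\|x\|_{\rho'}^2. \tag{18}$$

Let $(\lambda_l)_{l\in\mathbb Z}$ vanish outside $[-N,N]$, and set $\mathrm{TV}(\lambda)=\sum_l|\lambda_l-\lambda_{l-1}|$. Let $b_i=\sum_l\lambda_l\beta_le_l(i/n)$, where the $\beta_l$ are the discrete Fourier coefficients of $x$. Put $\mu_l=\lambda_l(1-|l|/n)^{-2}$ on $[-N,N]$, and $\mu_l=0$ elsewhere. On $[-N,N]$ the factor $(1-|l|/n)^{-2}$ is at most $4$ and has variation at most $6$. So $\mathrm{TV}(\mu)\le7\,\mathrm{TV}(\lambda)$.

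Comparing Fourier coefficients shows that $b_i=(F*\Psi)(i/n)$, with $\Psi=\sum_j(\mu_j-\mu_{j-1})\Psi_j$. Jensen's inequality, the triangle inequality and (18) give
$$\|b\|_\omega\le\Big(\int\Omega|\Psi|^2\Big)^{1/2}\le14\,\mathrm{TV}(\lambda)\,\|x\|_{\rho'} .$$
For $P_j$ we have $\lambda_l=\mathbb 1_{|l|\le j}$ and $\mathrm{TV}(\lambda)=2$. For $\nabla P_j$ we have $\lambda_l=(e_l(1/n)-1)\mathbb 1_{|l|\le j}$ and $\mathrm{TV}(\lambda)\le8\pi j/n\le4\pi\nu$. It suffices to take $\rho=\omega+(56\pi)^2\rho'$. $\square$

• ***Proof of Lemma 6.*** We may assume $\sigma>0$.

*Conditional moments.* The next computation is of the kind used for permutation statistics (Mantel [18]). Let $M$ be a real symmetric circulant matrix with $M\mathbf 1=0$, and set $\tilde M=M-\frac{\mathrm{tr}M}{n-1}(I-P_0)$. This matrix has zero diagonal and zero row sums, and $\Sigma:=\sum_{i,j}\tilde M_{ij}^2\le\mathrm{tr}(M^2)$. With $\tilde\varepsilon=\varepsilon-\bar\varepsilon\mathbf 1$,
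$$\Phi(M):=\langle M\varepsilon,\varepsilon\rangle_n-s^2\frac{\mathrm{tr}M}n=\frac1n\sum_{i\ne j}\tilde M_{ij}\varepsilon_i\varepsilon_j=\frac1n\sum_{i\ne j}\tilde M_{ij}\tilde\varepsilon_i\tilde\varepsilon_j .$$
Expand the square of the last sum, and group the terms according to whether the two pairs of indices share two, one or no elements. As the row sums vanish, the coefficients of these groups add up to $2\Sigma$, $-4\Sigma$ and $2\Sigma$.

Within each group, the products of four errors have the same expectation given $\mathcal F$. By the Cauchy–Schwarz inequality, its modulus is at most
$$\mathbb E[\tilde\varepsilon_0^2\tilde\varepsilon_1^2\mid\mathcal F]\le\frac{(\sum_i\tilde\varepsilon_i^2)^2}{n(n-1)}\le s^4.$$
Let also $u$ be a vector depending only on the design, with $P_0u=0$. The above computation and (10) give
$$\mathbb E[\Phi(M)^2\mid\mathcal F]\le\frac{8s^4\,\mathrm{tr}(M^2)}{n^2},\qquad\mathbb E[\langle u,\varepsilon\rangle_n^2\mid\mathcal F]=\frac{s^2\|u\|_n^2}n. \tag{19}$$

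We shall use $(|x|-b)_+\le x^2/(4b)$ for $b>0$, conditionally on $\mathcal F$. When one of the thresholds $b$ below is zero, so is the corresponding $x$.

For $M=\frac12\nabla^{\mathsf T}\nabla$ we have $\mathrm{tr}M=n$ and $\mathrm{tr}(M^2)\le4n$. Thus
$$\mathbb EZ_3\le\mathbb E(|\Phi(M)|-\eta s^2)_+\le\frac{8\sigma^2}{\eta n}.$$

*Deviations for one dimension.* Set $\gamma=\eta^2/8$ and let $1\le D\le n$. Let $\Pi$ be a real circulant orthogonal projection of rank at most $D$, with $\Pi\mathbf 1=0$. By (19),
$$\mathbb E\Big(|\Phi(\Pi)|-\gamma s^2\frac Dn\Big)_++\mathbb E\Big(2|\langle u,\varepsilon\rangle_n|-\gamma\|u\|_n^2-\gamma s^2\frac Dn\Big)_+\le C\frac{\sigma^2}n\chi(D), \tag{20}$$
with $\chi(D)=1$.

Under the additional moment condition, we show that (20) holds with $\chi(D)=D^{1-p/2}+D/n$. Burkholder's inequality [3], followed by Minkowski's, states that martingale differences $d_i$ satisfy $\|\sum d_i\|_{L^p}^2\le c_p\sum\|d_i\|_{L^p}^2$. Apply it twice to $\Phi(\Pi)=\frac2n\sum_i\varepsilon_i\sum_{j<i}\tilde\Pi_{ij}\varepsilon_j$, and once to the linear form. This gives
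$$\mathbb E|\Phi(\Pi)|^p\le C\Big(\frac{\sigma^2\sqrt D}n\Big)^p,\qquad\mathbb E\big[|\langle u,\varepsilon\rangle_n|^p\mid(X_i)_i\big]\le C\Big(\frac{\sigma\|u\|_n}{\sqrt n}\Big)^p .$$
Replace $s^2$ by $\sigma^2/8$ in the two thresholds of (20), and use $(|x|-b)_+\le|x|^p/b^{p-1}$. For the second term, use also
$$(\|u\|_n^2+\sigma^2D/n)^{p-1}\ge\|u\|_n^p\,(\sigma^2D/n)^{p/2-1}.$$
Both expectations are then at most $C\sigma^2D^{1-p/2}/n$.

The replacement costs at most $\sigma^2(D/n)\,\mathbb P(s^2<\sigma^2/8)$. Choose $\beta=\beta(p,\tau)$ with $\mathbb E\min(\varepsilon_1^2,\beta\sigma^2)\ge\sigma^2/2$. Since $s^2\ge n^{-1}\sum_i\min(\varepsilon_i^2,\beta\sigma^2)-\bar\varepsilon^2$, Chebyshev's inequality gives $\mathbb P(s^2<\sigma^2/8)\le(16\beta+8)/n$. This proves the second form of (20).

*Maximum over the models.* Partition $\{0,\dots,N\}$, from left to right, into blocks $\{j,\dots,j'\}$ with $j'=\min(N,j+\lfloor\gamma j\rfloor)$. The successive positive left endpoints grow by a factor at least $1+\gamma$. In both cases, the sum of $\chi(D_j)$ over the left endpoints is thus at most $C\Lambda_n$.

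For one block, $\Pi_j=P_{j'}-P_j$ has rank at most $\gamma D_j$. Let $R_j$ be the sum of the three positive parts in (20) obtained with $D=D_j$ and with $\Pi=P_j-P_0$, $\Pi=\Pi_j$, and $u=(I-P_{j'})z$. For every $i$ in the block,
$$\|\Pi_j\varepsilon\|_n^2\le2\gamma v_i+R_j,\qquad Q_i\le Q_j+\|\Pi_j\varepsilon\|_n^2\le\bar\varepsilon^2+(1+3\gamma)v_i+R_j .$$
Writing $(I-P_i)z=u+(P_{j'}-P_i)z$, we also get
$$
\begin{aligned}
2|\langle(I-P_i)z,\varepsilon\rangle_n|&\le\gamma B_i+\gamma v_i+R_j+\frac\eta2B_i+\frac2\eta\|\Pi_j\varepsilon\|_n^2\\
&\le\eta B_i+\eta v_i+(1+2/\eta)R_j .
\end{aligned}
$$
Hence $Z_1+Z_2\le\bar\varepsilon^2+C\sum_jR_j$, where the sum runs over the left endpoints. Taking expectations ends the proof. $\square$

### 4.4. Proof of Corollaries 1 to 3

For Corollary 1, take $\delta=1/2$ and note that $D_N\ge n/2$. Theorem 1 gives the first inequality with the minimum restricted to $m\le m_0=\lfloor N/2\rfloor$. If $m>m_0$, then, since $m_0+1\ge n/4$,
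$$\|h-h_{m_0}\|^2\le\|h-h_m\|^2+\frac{\|h_m'\|^2}{4\pi^2(m_0+1)^2}\le\|h-h_m\|^2+\frac{\|h_m'\|^2}{n^2}.$$
The other terms are nondecreasing in $m$, so the restriction can be dropped at the cost of a factor two. The second inequality follows from (3) and $D_m\le n$.

For Corollary 2, let $m_n$ minimize the denominator. The minimum tends to zero, while $\|h-h_m\|>0$ for all $m$, so $m_n\to\infty$. By (3) and $D_N\ge D_{m_n}$, the three remainder terms of (5), with $\Lambda_n=1$, are $o(\sigma^2D_{m_n}/n)$. Let $n\to\infty$, then $\delta\to0$.

For Corollary 3, choose $m$ with $D_m\sim(2\alpha L^2n/(\kappa_l\sigma^2))^{1/(2\alpha+1)}$. Then $m\le N/2$ for large $n$. With $j=\lfloor\sqrt m\rfloor$, we have uniformly on $\mathcal A_\alpha(L)$
$$\|h_m'\|^2\le\pi^2L^2\big(D_j^2+D_m^2D_j^{-2\alpha}\big)=o(D_m^2).$$
Also $\ln n=o(D_m)$, so the remainder terms are again negligible. The stated constant is the limit of $n^{2\alpha/(2\alpha+1)}(L^2D_m^{-2\alpha}+\kappa_l\sigma^2D_m/n)$, and we let $\delta\to0$. $\square$

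### 4.5. Proof of Theorem 2

We apply Assouad's method (see [22, Chapter 2]) to perturbations of $G$. Fix a nonzero $C^\infty$ function $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$ and $|\psi'|\le1$. Set
$$K=\min(4n,\lceil3mL/\sigma\rceil),\qquad\gamma=\frac1{10}\sqrt{K/n}\le\frac15,$$
with $K=4n$ if $\sigma=0$. Note that $K\ge3m$.

For $0\le j<K$, let $I_j=[j/K,(j+1)/K)$ and $\psi_j(x)=\psi(Kx-j)$. For $\theta\in\{-1,1\}^K$, define on $[0,1]$
$$G_\theta(x)=x+\frac\gamma K\sum_j\theta_j\psi_j(x),\qquad f_\theta=h\circ G_\theta .$$
Then $G_\theta\in\mathcal G$, and it gives mass $1/K$ to each $I_j$.

*Separation.* Consider two values of $\theta$ differing only at $j$. Denote by $f_\pm$ and $g_\pm$ the regression functions and the design densities. They agree outside $I_j$, and on $I_j$,
$$f_+(x)-f_-(x)=2\sqrt2L\cos(2\pi mx)\sin\big(2\pi m\gamma\psi_j(x)/K\big).$$
Thus $d_j^2=\int_{I_j}(f_+-f_-)^2$ is at most $32\pi^2L^2m^2\gamma^2/K^3$.

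The argument of the sine lies in $[-\pi/2,\pi/2]$, where $|\sin u|\ge2|u|/\pi$. The function $\sum_j\psi_j^2$ has period $1/K$, so it is orthogonal to $\cos(4\pi mx)$, because $0<2m<K$. Therefore, with $c>0$ numerical,
$$\sum_jd_j^2\ge c\frac{L^2m^2\gamma^2}{K^2}=\frac c{100}\frac{L^2m^2}{nK}\ge\frac c{800}\Big(\frac{\sigma Lm}n+\frac{L^2m^2}{n^2}\Big). \tag{21}$$
The last step uses $K\le4n$ and $\sigma K\le4mL$.

*Distance between the laws.* We show that the two laws of the observations are at total variation distance at most $1/2$.

If $K=4n$, they coincide on the event that none of the $2n$ design points falls in $I_j$. This event has probability at least $1/2$.

Otherwise $\sigma>0$ and $K\ge3mL/\sigma$. The Kullback–Leibler divergence is then at most
$$2n\int\frac{(g_+-g_-)^2}{g_-}+\frac{3n\,d_j^2}{4\sigma^2}\le\frac{16n\gamma^2}K+\frac{24\pi^2nL^2m^2\gamma^2}{\sigma^2K^3}\le\frac{16}{100}+\frac{24\pi^2}{900}<\frac12,$$
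and Pinsker's inequality applies.

*Conclusion.* For any $\hat f$, we have $\int_{I_j}(\hat f-f_+)^2+\int_{I_j}(\hat f-f_-)^2\ge d_j^2/2$. The average of the two expected errors on $I_j$ is therefore at least $d_j^2/8$. Sum over $j$, average over $\theta$, and use that the densities are at least $1/2$. We get
$$\max_\theta\ \mathbb E_\theta\|\hat f-f_\theta\|_{G_\theta}^2\ge\frac1{16}\sum_jd_j^2 .$$
Since $\|h'\|=2\pi mL$, Inequality (21) completes the proof. $\square$
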